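\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\val}{val}

\newcommand{\problembox}[3]{%
\par\medskip\noindent\textsc{#1}\par\nopagebreak\noindent
\begin{tabularx}{\linewidth}{|lX}
\textbf{Given:} & #2\\
\textbf{Task:} & #3
\end{tabularx}\par\medskip}

\title{Short Proofs for Recoverable Robust Optimization\\ with Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In recoverable robust optimization with \emph{commitment}, an adversary deletes up to $k$ elements, and up to $\ell$ elements may then be added to the surviving part of an initial solution. Hommelsheim, Megow, Muluk and Peis proved that a maximum-weight matroid basis is an optimal initial solution whenever $k\le\ell$, and that robust interval scheduling is solvable in polynomial time for $k=1$ and constant $\ell$. We give short, self-contained proofs of both theorems. The first uses only the exchange axiom. The second represents all solutions, together with their exact regrets, as the paths of one acyclic digraph. It needs neither backup jobs nor an auxiliary scheduling problem, and it applies to chains in any partial order. We also repair the proof that the first theorem characterizes matroids.
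\end{abstract}

\section{Introduction}

Robust optimization asks for decisions that remain good when the input changes. In the recoverable robustness of Liebchen, L\"ubbecke, M\"ohring and Stiller~\cite{LLMS}, a limited repair is allowed once the change is known. Hommelsheim, Megow, Muluk and Peis~\cite{HMMP} introduced a variant in which the repair must honor all earlier promises: a provider may fill the capacity freed by a cancellation, but may not withdraw any other booking. We revisit their two main positive results.

\paragraph{The Model.}
Let $E$ be a finite set, let $\cF\subseteq 2^E$ be a non-empty downward-closed family of feasible sets, and let $w\colon E\to\mathbb{R}_{\ge0}$. The \emph{nominal problem} is to maximize $w(S)$ over $S\in\cF$. In the robust problem, we choose a \emph{first-stage solution} $S\in\cF$, an adversary deletes a set $F\subseteq E$ with $|F|\le k$, and we add a \emph{recourse} $R$ of at most $\ell$ elements. The deleted elements need not belong to~$S$. The best weight we can reach is
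\[
 \val(S,F)=\max\bigl\{w((S\setminus F)\cup R) \bigm| R\subseteq E\setminus F,\ |R|\le\ell,\ (S\setminus F)\cup R\in\cF\bigr\}.
\]
The goal is to find $S\in\cF$ that maximizes $\val(S)=\min_{|F|\le k}\val(S,F)$.

\paragraph{Regret.}
As in~\cite{HMMP}, the \emph{regret} of a deletion is $\Delta(F,S)=w(S)-\val(S,F)$, which may be negative. With $\Delta(S)=\max_{|F|\le k}\Delta(F,S)$ we have $\val(S)=w(S)-\Delta(S)$.

\subsection{Our Contribution}

We prove the matroid theorem and the interval scheduling theorem of~\cite{HMMP} in full, without using any lemma from that paper. Table~\ref{tab} compares the proofs. Statement numbers in citations of~\cite{HMMP} refer to the arXiv version of July 2026.

\begin{table}[t]
\centering\small
\begin{tabularx}{\linewidth}{>{\raggedright\arraybackslash}p{3.6cm}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{3.8cm}}
\toprule
 & proof in~\cite{HMMP} & proof here\\
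\midrule
matroids, $k\le\ell$ & strong basis exchange, circuit exchange, induction over the deleted elements & the exchange axiom\\[4pt]
interval scheduling, $k=1$, $\ell=p$ constant & three kinds of backups, a scheduling problem with colors and its dynamic program, weight perturbation, a bound on the number of backups & longest paths in one acyclic digraph\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the proofs.}\label{tab}
\end{table}

\paragraph{Robust Matroid.}
For $k\le\ell$, every nominal optimum of a matroid is an optimal first-stage solution~\cite[Theorem~3.2]{HMMP}. Our proof treats the whole set $F$ at once and works directly from the definition of a matroid. We also give a short proof of the converse~\cite[Theorem~3.4]{HMMP}, whose original proof overlooks one move of the adversary.

\paragraph{Robust Stable Set in Interval Graphs.}
For $k=1$ and constant $\ell=p$, robust interval scheduling is solvable in polynomial time~\cite[Theorems~4.1 and~4.5]{HMMP}. This theorem has the longest proof in~\cite{HMMP}, and it is where we simplify most. We never ask which jobs an optimal recourse uses. We record only how much weight can be gained to the left and to the right of a position in the schedule. One construction covers all $p$, and negative regrets need no special treatment. It takes time $n^{O(p^2)}$ for $n$ jobs, whereas the algorithm of~\cite{HMMP} enumerates $n^{O(p^3)}$ guesses. It also extends the theorem to cocomparability graphs.

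\subsection{Further Related Work}

The fact behind the matroid theorem, that the surviving part of an optimum extends to an optimum after a deletion, is known in several forms. Fafianie, Kratsch and Quyen prove a version in which the weights on $F$ are made worse. For spanning trees they use a cycle and a cut~\cite[Lemma~2]{FKQ}, and for matroids they use circuits and induction on $|F|$~\cite[Lemma~6]{FKQ}. Hausbrandt and Ruzika obtain the fact by replacing one element at a time~\cite[Observation~2.14]{HR}. It is also the substitutability of the greedy choice function, which underlies Fleiner's work on matroid kernels~\cite{Fleiner}. That route is short once one has the optimality of the greedy algorithm, its description by spans, and a tie-breaking rule that produces the given optimum. Our proof needs none of these. We do not claim the fact itself, or the standard device of choosing a closest optimum, which also appears in~\cite{FKQ,HMMP}.

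For robust interval scheduling we know of no earlier proof other than that of~\cite{HMMP}. We keep two of its ideas: the enumeration of a bound on the regret, and the observation that deleting a job affects only the two adjacent gaps of the schedule. Enumerating a threshold is the classical way to combine a sum with a bottleneck objective; see Minoux~\cite{Minoux}. Evaluating a local change from a forward and a backward table is familiar from replacement paths~\cite{MMG}, and guessing the values of a backward scan during a forward scan is familiar from automata theory. What we add is that both tables can be made part of the state while the first-stage solution is still being chosen.

\section{Preliminaries}

We abbreviate $X\cup\{e\}$ by $X+e$ and $X\setminus\{e\}$ by $X-e$, and we write $X\triangle Y$ for the symmetric difference. A non-empty downward-closed family $\cI\subseteq2^E$ is the family of \emph{independent sets} of a \emph{matroid} if it satisfies the \emph{exchange axiom}:
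\begin{equation}\label{eq:ex}
 \text{for all } I,J\in\cI \text{ with } |I|<|J| \text{ there is } e\in J\setminus I \text{ with } I+e\in\cI .
\end{equation}
By repeating~\eqref{eq:ex}, we can \emph{extend} any $X\in\cI$ \emph{from} any $Z\in\cI$, that is, find $Y\in\cI$ with $X\subseteq Y\subseteq X\cup Z$ and $|Y|\ge|Z|$. A \emph{basis} is a maximal independent set. Since $w\ge0$, a maximum-weight basis is a maximum-weight independent set.

A \emph{chain} in a strict partial order $(E,\prec)$ is a possibly empty set of pairwise comparable elements. For sets $X$ and $Y$ we write $X\prec Y$ if $x\prec y$ for all $x\in X$ and $y\in Y$.

\section{Robust Matroid}

We begin with the following problem.

\problembox{$(k,\ell)$-Robust Matroid}
{A matroid $(E,\cI)$ with an independence oracle, and weights $w\colon E\to\mathbb{R}_{\ge0}$.}
{Find $S\in\cI$ that maximizes $\val(S)$, where $\cF=\cI$.}

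\begin{lemma}\label{lem:matroid}
Let $S$ be a maximum-weight independent set and let $F\subseteq E$. Then some maximum-weight independent subset $J$ of $E\setminus F$ satisfies $S\setminus F\subseteq J$ and $|J|\le|S|$.
\end{lemma}

\begin{proof}
Among the maximum-weight independent subsets of $E\setminus F$, choose $J$ with $|J\triangle S|$ minimum. If $|J|>|S|$, then $S+e$ is independent for some $e\in J\setminus S$. This forces $w(e)=0$, and $J-e$ contradicts the choice of~$J$. Hence $|J|\le|S|$.

Suppose that some $b\in S\setminus F$ is not in $J$, and let
\[
 X=\{e\in J\mid e\in S \text{ or } w(e)>w(b)\}.
\]
Extend $X$ from $S$ to a set $Y$. By~\eqref{eq:ex}, $S-b+a$ is independent for some $a\in Y\setminus(S-b)$, and the optimality of $S$ gives $w(a)\le w(b)$. Every element of $Y\setminus S$ is heavier than $b$, so $a=b$. Thus $X+b\subseteq Y$ is independent.

Now extend $X+b$ from $J$. The result is $J+b$, or it is $J+b-e$ with $e\notin X$, in which case $e\notin S$ and $w(e)\le w(b)$. Either set avoids $F$, weighs at least $w(J)$, and is closer to $S$ than $J$ is. This is a contradiction.
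\end{proof}

\begin{theorem}[{\cite[Theorem~3.2]{HMMP}}]\label{thm:matroid}
Let $k\le\ell$. Every maximum-weight independent set, and in particular every maximum-weight basis, is an optimal solution of \textsc{$(k,\ell)$-Robust Matroid}. The problem is therefore solvable in polynomial time.
\end{theorem}

\begin{proof}
Let $S$ be such a set, let $|F|\le k$, and take $J$ from Lemma~\ref{lem:matroid}. The recourse $J\setminus S$ turns $S\setminus F$ into $J$, and its size is $|J|-|S\setminus F|\le|S\cap F|\le\ell$. No independent set avoiding $F$ is heavier than~$J$. Hence $\val(S,F)\ge\val(S',F)$ for every $S'\in\cI$, and minimizing over $F$ gives $\val(S)\ge\val(S')$. The greedy algorithm finds a maximum-weight independent set in polynomial time~\cite{Edmonds}.
\end{proof}

No other set system has this property.

\begin{theorem}[{\cite[Theorem~3.4]{HMMP} for $\ell=1$}]\label{thm:converse}
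Let $k=1\le\ell$, and let $\cF$ be non-empty, downward-closed and not a matroid. Then there are non-negative weights for which no nominal optimum is an optimal first-stage solution.
\end{theorem}

We use the well-known local form of the exchange axiom (see~\cite[Chapter~39]{Schrijver}) and include its proof.

\begin{lemma}\label{lem:local}
For $\cF$ as in Theorem~\ref{thm:converse}, there are a set $T$ and distinct elements $a,b,c\notin T$ such that $T+a$ and $T+b+c$ are feasible, while $T+a+b$ and $T+a+c$ are not.
\end{lemma}

\begin{proof}
Let $I,J\in\cF$ violate~\eqref{eq:ex} with $|I\setminus J|$ minimum. As $\cF$ is downward-closed, there is some $a\in I\setminus J$. Put $T=I-a$. By minimality, we can apply~\eqref{eq:ex} first to $(T,J)$, obtaining $b$, and then to $(T+b,J)$, obtaining $c$. So $T+b+c$ is feasible. Since $b,c\in J\setminus I$, neither $I+b$ nor $I+c$ is feasible.
\end{proof}

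\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Set $w(c)=1$, $w(a)=2$, $w(b)=4$ and $w(t)=3$ for $t\in T$. All other weights are zero. Every feasible set misses $a$, or an element of $T$, or both $b$ and $c$. Missing only $a$ is strictly cheapest, so every nominal optimum $S$ contains $T+b+c$. If $b$ is deleted, then $T+c$ remains and blocks $a$. Hence $\val(S)\le w(T)+1$.

In contrast, $\val(T+b)\ge w(T)+2$. If $b$ is deleted, we add $a$. If an element of $T$ is deleted, we add $c$. Both cases give weight $w(T)+2$, and any other deletion leaves $T+b$ intact.
\end{proof}

The proof in~\cite{HMMP} uses $w(a)=3$ and $w(b)=w(c)=2$ with $k=\ell=1$. If the maximal feasible sets are $\{a\}$ and $\{b,c\}$, these weights give every first-stage solution the value~$2$, because the adversary can answer $\{b\}$ by deleting $c$, and $\{c\}$ by deleting $b$. This is why we give $b$ and $c$ different weights.

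\section{Robust Stable Set in Interval Graphs}

A stable set in an interval graph is a set of pairwise disjoint intervals, also called \emph{jobs}. Write $[a,b)\prec[a',b')$ if $b\le a'$. This is a strict partial order on the jobs, and its chains are exactly the sets of pairwise disjoint jobs. We use no other property of intervals, so we study the following problem.

\problembox{$(1,p)$-Robust Chain}
{A strict partial order $(E,\prec)$ on $n\ge 2$ elements, and weights $w\colon E\to\mathbb{R}_{\ge0}$.}
{Find a chain $S$ that maximizes $\val(S)$, where $\cF$ is the family of chains, $k=1$ and $\ell=p\ge1$.}

\begin{theorem}\label{thm:chain}
\textsc{$(1,p)$-Robust Chain} can be solved in time $n^{O(p^2)}$. In particular, \textsc{$(1,p)$-Robust Interval Scheduling} can be solved in polynomial time for every constant~$p$.
\end{theorem}

\subsection{Algorithm Outline and Proof Roadmap}

A recourse must fit into the gaps of the first-stage solution, and a deletion changes these gaps in one place only. All that matters about the gaps on either side of this place is the best weight they offer for each budget $0,\dots,p$. The resulting two vectors determine the regret (Lemma~\ref{lem:regret}). They have polynomially many possible values and obey one-step recurrences, so we can store them in the nodes of a digraph whose paths are the chains (Lemma~\ref{lem:paths}).

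\paragraph{Profiles.}
The \emph{profile} of $X\subseteq E$ is the vector $\pi_X$ in which $\pi_X(q)$, for $q=0,\dots,p$, is the maximum weight of a chain of at most $q$ elements of $X$. The profile of the empty set is~$\zero$. Define the associative operation
\[
 (\alpha*\beta)(q)=\max_{0\le j\le q}\bigl(\alpha(j)+\beta(q-j)\bigr).
\]
If $X\prec Y$, then a chain in $X\cup Y$ is the union of an arbitrary chain in $X$ and an arbitrary chain in~$Y$. Therefore
\begin{equation}\label{eq:conv}
 \pi_{X\cup Y}=\pi_X*\pi_Y\qquad\text{whenever } X\prec Y .
\end{equation}
Let $\cP$ consist of all vectors whose entry $q$ is, for each $q=0,\dots,p$, the weight of some set of at most $q$ elements. Then $\cP$ contains every profile, and $|\cP|\le\prod_{q=0}^p(n+1)^q=(n+1)^{p(p+1)/2}$.

\paragraph{Gaps.}
Add two symbols $\bot\prec\top$, below and above all elements of $E$. For $x\prec y$ let $G(x,y)=\{e\in E\mid x\prec e\prec y\}$. Given a chain $S=\{s_1\prec\dots\prec s_m\}$ with $m\ge0$, put $s_0=\bot$ and $s_{m+1}=\top$. The \emph{gaps} of $S$ are the sets $G_i=G(s_i,s_{i+1})$ for $0\le i\le m$. By transitivity, $G_i\prec G_j$ for $i<j$. The \emph{left} and \emph{right profiles} at gap $i$ are
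\[
 \alpha_i=\pi_{G_0\cup\dots\cup G_{i-1}}\qquad\text{and}\qquad \beta_i=\pi_{G_{i+1}\cup\dots\cup G_m}.
\]
By~\eqref{eq:conv}, they are the unique solution of the recurrences
\begin{equation}\label{eq:rec}
 \alpha_0=\zero,\qquad \beta_m=\zero,\qquad
 \alpha_i=\alpha_{i-1}*\pi_{G_{i-1}},\qquad
 \beta_{i-1}=\pi_{G_i}*\beta_i\qquad(1\le i\le m).
\end{equation}

\begin{lemma}\label{lem:regret}
The regrets of a chain $S$ are
\begin{align*}
 \Delta(F,S)&=-\bigl(\alpha_i*\pi_{G_i\setminus F}*\beta_i\bigr)(p)
   &&\text{for } 0\le i\le m,\ F\subseteq G_i,\ |F|\le1,\\
 \Delta(\{s_i\},S)&=w(s_i)-\bigl(\alpha_{i-1}*\pi_{G(s_{i-1},s_{i+1})-s_i}*\beta_i\bigr)(p)
   &&\text{for } 1\le i\le m.
\end{align*}
Deleting an element that lies neither in $S$ nor in a gap has the same regret as $F=\emptyset$.
\end{lemma}

\begin{proof}
An element outside a chain can be added to it if and only if it lies in one of its gaps. So a best recourse is a heaviest chain of at most $p$ undeleted elements in the gaps of $S\setminus F$. If $F$ is disjoint from $S$, these are the gaps of $S$. If $F=\{s_i\}$, we lose $w(s_i)$, and the gaps $G_{i-1}$ and $G_i$ are replaced by $G(s_{i-1},s_{i+1})$. In both cases, apply~\eqref{eq:conv}.
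\end{proof}

\subsection{The Algorithm for Robust Chains}

We build a digraph $D$ in which the arcs enforce~\eqref{eq:rec} and the labels are the expressions of Lemma~\ref{lem:regret}.

\begin{itemize}
\item There is a node $(x,y,\alpha,\beta)$ for all $x\prec y$ in $E\cup\{\bot,\top\}$ and all $\alpha,\beta\in\cP$. It is a \emph{source} if $x=\bot$ and $\alpha=\zero$, and a \emph{sink} if $y=\top$ and $\beta=\zero$. Its label is
\[
 \max\bigl\{-\bigl(\alpha*\pi_{G(x,y)\setminus F}*\beta\bigr)(p)\bigm| F\subseteq G(x,y),\ |F|\le1\bigr\}.
\]
\item There is an arc from $(x,y,\alpha,\beta)$ to $(y,z,\alpha',\beta')$ if $\alpha'=\alpha*\pi_{G(x,y)}$ and $\beta=\pi_{G(y,z)}*\beta'$. Its length is $w(y)$, and its label is
\[
 w(y)-\bigl(\alpha*\pi_{G(x,z)-y}*\beta'\bigr)(p).
\]
\end{itemize}
The first coordinate increases along every arc, so $D$ is acyclic. A path may consist of a single node.

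\begin{lemma}\label{lem:paths}
The source--sink paths of $D$ are in bijection with the chains of $E$. The path of a chain $S$ has length $w(S)$, and the largest label on its nodes and arcs is $\Delta(S)$.
\end{lemma}

\begin{proof}
Along a source--sink path, the first two coordinates are $(s_0,s_1),\dots,(s_m,s_{m+1})$ for some chain $S$. Given $S$, the conditions on the source, the sink and the arcs say exactly that the other two coordinates satisfy~\eqref{eq:rec}. These recurrences have a unique solution, whose vectors lie in~$\cP$. So $S$ has exactly one path, with nodes $(s_i,s_{i+1},\alpha_i,\beta_i)$. Its length is $w(s_1)+\dots+w(s_m)$, and by Lemma~\ref{lem:regret} its largest label is $\Delta(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
For each label $\lambda$ of $D$, remove the nodes and arcs with label greater than $\lambda$, and compute a longest remaining source--sink path, if there is one. Among the chains found in this way, return one that maximizes $w(S)-\Delta(S)=\val(S)$.

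Let $S^\star$ be optimal. By Lemma~\ref{lem:paths}, $\lambda=\Delta(S^\star)$ is a label, and the path of $S^\star$ is not removed for this~$\lambda$. The chain $S$ found for $\lambda$ thus satisfies $w(S)\ge w(S^\star)$ and $\Delta(S)\le\Delta(S^\star)$, so it is optimal too.

The digraph has at most $(n+2)^2|\cP|^2=n^{O(p^2)}$ nodes. Each profile can be computed by inspecting at most $(n+1)^p$ sets, and longest paths in acyclic digraphs take linear time. Hence the algorithm needs $n^{O(p^2)}$ steps. It only adds, subtracts and compares sums of $O(n+p)$ input weights.
\end{proof}

\begin{example}
Take the instance from the introduction of~\cite{HMMP}: jobs $j_1,\dots,j_5$ equal to $[1,3)$, $[2,5)$, $[4,7)$, $[6,9)$, $[8,10)$, with weights $10,8,2,8,10$. For $p=1$, a profile is given by one number and $*$ is the maximum. The chain $\{j_1,j_5\}$ has the path
\[
 (\bot,j_1,0,2)\longrightarrow(j_1,j_5,0,0)\longrightarrow(j_5,\top,2,0).
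\]
The node labels are $-2,0,-2$, and both arc labels are $10-8=2$. The chain has value $20-2=18$.
\end{example}

A graph is a \emph{cocomparability graph} if its complement has a transitive orientation. Such an orientation can be found in polynomial time~\cite[Chapter~5]{Golumbic}, and its chains are the stable sets of the graph. This gives the following extension, which includes permutation graphs.

\begin{corollary}
For every constant $p$, the weighted \textsc{$(1,p)$-Robust Stable Set} problem can be solved in polynomial time in cocomparability graphs.
\end{corollary}

\section{Conclusion and Future Research}

Neither theorem requires a description of the individual replacement elements. For matroids, it suffices to compare the first-stage solution with a closest optimum of the surviving instance. For chains, two profiles hold all that a deletion needs to know about the rest of the solution.

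Our arguments do not settle two questions raised in~\cite{HMMP}. For matroids with $k>\ell$, the recourse given by Lemma~\ref{lem:matroid} may be too large. For interval scheduling with $k\ge2$, distant deletions compete for one recourse budget, so a regret can no longer be attached to a single node or arc. It would also be interesting to know whether \textsc{$(1,p)$-Robust Chain} can be solved in time $g(p)\cdot n^{O(1)}$ for some function~$g$.

\end{document}
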